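# How Noninformative Can a Beta Process Prior Be in Cox Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ randomly censored life times follow Cox's model, with a positive fraction followed alive to a fixed closing date. Give the baseline hazard a Beta process prior with concentration $c$. Hjort (1991) takes the limit $c\to0$ as a noninformative Bayesian bootstrap for this model. We find how far $c$ can be lowered.

Take first a bounded, nondegenerate covariate of fixed dimension, and a flat or normal prior (among others) for the coefficients. Let $K$ be the convex hull of the covariate support, let $\mu$ be the mean covariate among deaths, and let $c=n^{-g+o(1)}\le1$. If $\mu(1+g)/(1+2g)$ is interior to $K$, the posterior for the coefficients agrees to first order with Cox's analysis. If this point is outside $K$, the posterior, when proper, escapes to infinity. Thus $c=0$ always works for two groups coded 0 and 1, and never for groups coded 1 and 2. For one covariate with an atom at its positive minimum, we obtain the threshold with its constant.

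Fixed priors can fail too. With $p$ independent fair binary covariates having no effect, a standard normal prior, and $p^2\log n=o(n)$, the posterior is consistent for every $c\ge\frac12$. For each $0<c<\frac12$ it breaks down when $p$ passes an explicit multiple of $\log^2n$.

## 1. Introduction and summary

Let $(x_i,\delta_i,z_i)$, $i=1,\ldots,n$, be independent copies of $(X,\delta,Z)$, where $Z\in\mathbb R^p$ is a covariate, $X=\min(T,V)$ and $\delta=I\{T\le V\}$. Given $Z$, the life time $T$ has cumulative hazard $\exp(\beta_0'Z)\Lambda(s)$, with $\Lambda$ absolutely continuous and $0<\Lambda(\tau)<\infty$. The censoring time $V$ is independent of $(T,Z)$, with $V\le\tau$ and $\Pr\{V=\tau\}>0$. These assumptions hold throughout. We call individual $i$ a *death* if $\delta_i=1$ and a *survivor* if $x_i=\tau$.

In the Bayesian model, individual $i$ has hazard increments given by
$$1-dA_i(s)=\{1-dA(s)\}^{\exp(\beta'z_i)}.$$
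Here $\beta$ has prior density $\pi$. Independently, $A$ is a Beta process with constant concentration $c$ and a fixed prior guess $A_0$, which has a positive density and $A_0(\tau)<\infty$. Write
$$e_i=\exp(\beta'z_i),\qquad R(s,\beta)=\sum_{j:x_j\ge s}e_j,\qquad R_i=R(x_i,\beta),\qquad R_i^-=R_i-e_i.$$
By Hjort (1990, Section 6), the posterior density of $\beta$ is proportional to $\pi(\beta)L(\beta)$, where
$$L(\beta)=e^{-J(\beta)}\prod_{\delta_i=1}\Delta_i,\qquad \Delta_i=\psi(c+R_i)-\psi(c+R_i^-),\tag{1.1}$$
$$J(\beta)=\int_0^\tau c\{\psi(c+R(s,\beta))-\psi(c)\}\,dA_0(s),\tag{1.2}$$
and $\psi$ is the digamma function. As $c\to0$, $J$ tends to a constant, so we put $J=0$ when $c=0$.

The theme of Hjort (1991) is that exact Bayesian analysis, its noninformative limit, several bootstraps and classical inference agree to first order. His Section 8F carries the constructions over to Cox regression, drawing $\beta$ from (1.1) with $c=0$. In his one-sample theory the prior weight may vanish as fast as one likes. We show that the regression version has a lower limit for the prior weight, and we locate it.

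The closest earlier results are positive. Kalbfleisch (1978) connected a vague gamma process prior with the partial likelihood. For fixed priors of neutral-to-the-right type, including Beta processes, Kim and Lee (2003a) studied propriety and Kim (2006) proved a Bernstein–von Mises theorem. Ning and Castillo (2024) obtain such theorems for other priors on the hazard. Kim and Lee (2003b) study $c=0$ as the 'binomial form Bayesian bootstrap', propose it as a default analysis, and prove equivalence with maximum likelihood under regularity conditions. We claim no priority for positive results at fixed $c$ or $c=0$ in fixed dimension, or for noticing that the $c=0$ density may be improper.

Inconsistent posteriors of other kinds are found in Diaconis and Freedman (1986) and, for survival data, Kim and Lee (2001). The latter examples come from the small jumps of the prior process, and ours come from its large jumps. To our knowledge the three thresholds below, and the inconsistency under proper priors beyond them, are new.

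Section 2 compares (1.1) with Cox's likelihood. Section 3 gives a geometric criterion for bounded covariates of fixed dimension. Section 4 resolves its boundary case for one covariate with an atom at its minimum. Section 5 treats a growing number of binary covariates without effect, where the critical concentration is $\frac12$. Section 6 contains some remarks.

## 2. The posterior and Cox's likelihood

Below, $\kappa$ and $C$ are positive constants that may change between appearances, and 'w.h.p.' means with sampling probability tending to one. The number of deaths is $D$, and $\hat\mu$ is their mean covariate. The concentration $c$ may depend on $n$ but stays bounded.

*2A. The extra factor.* The series $\psi'(x)=\sum_{k\ge0}(x+k)^{-2}$ shows that $\psi'(x)$ decreases, that $x^2\psi'(x)$ increases, and that
$$\max\{x^{-1},x^{-2}\}\le\psi'(x)\le x^{-1}+x^{-2},\qquad \psi'(x+\tfrac12)\le x^{-1}.\tag{2.1}$$
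For the last bound, compare with the telescoping sum of $\{(x+k)(x+k+1)\}^{-1}$. Also $\psi'(x)=x^{-1}+\frac12x^{-2}+O(x^{-3})$ for large $x$. By monotonicity,
$$e_i\psi'(c+R_i)\le\Delta_i\le e_i\psi'(c+R_i^-).\tag{2.2}$$
So each Cox factor $e_i/R_i$ is multiplied by roughly $G_c(R_i)$, where
$$G_c(R)=R\,\psi'(c+R)\le1+\min\{1/R,\,1/(4c)\}.\tag{2.3}$$

Near $\beta_0$ the $R_i$ are of order $n$, and this extra factor is harmless. But if $c$ is small and $R$ is of order $c$, the factor is of order $1/c$. The posterior is thus rewarded for making *all* relative risks tiny. The reason can be seen on the scale $w=-\log(1-\Delta A)$, where the prior jump intensity is proportional to $e^{-cw}/(1-e^{-w})$. It is nearly flat for $1\ll w\ll1/c$, and so favours very large jumps, which tiny relative risks can offset.

Define
$$\ell(\beta)=\sum_{\delta_i=1}\log(e_i/R_i^-),\qquad S(\beta)=\sum_{\rm survivors}e_j.$$
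Since $S\le R_i^-$ and $J\ge0$, we have
$$\log L(\beta)\le\ell(\beta)+n\min\{1/S(\beta),\,1/(4c)\}.\tag{2.4}$$
If $c\ge\frac12$, then $G_c\le1$ by (2.1), and the last term can be omitted. Finally, the identity $\psi(x+1)=\psi(x)+1/x$ and (2.1) give
$$0\le J(\beta)\le A_0(\tau)\bigl[1+c\log\{1+2R(0,\beta)\}\bigr].\tag{2.5}$$

*2B. Two bounds on the sample.* We use two standard uniform laws. First, over a class of sets with Vapnik–Chervonenkis (VC) dimension $O(p)$, empirical and true probabilities differ by $O_p(\sqrt{p/n})$; see van der Vaart and Wellner (1996). Second, for a bounded real variable $W$, the averages of $f(W)$ over the deaths converge uniformly over all $f$ with a given Lipschitz constant. This follows from the Glivenko–Cantelli theorem by partial integration.

The first lemma uses a small-ball argument of the kind in Koltchinskii and Mendelson (2015).

**Lemma 1.** *Suppose $p=o(n)$, $|Z|\le C\sqrt p$ and $|\beta_0'Z|\le C$. Suppose also that ${\rm Var}(u'Z)\ge\kappa$ and ${\rm E}\{u'(Z-{\rm E}Z)\}^4\le C$ for all unit vectors $u$. Then w.h.p. there are at least $\kappa n$ deaths and $\kappa n$ survivors, and for all $\beta$,*
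$$\ell(\beta)-\ell(\beta_0)\le U_nr-\kappa n\min(r^2,r),\qquad r=|\beta-\beta_0|,\tag{2.6}$$
*where $U_n=O_p(\sqrt{np})$ does not depend on $\beta$.*

**Proof.** The probabilities of being a death and of being a survivor, given $Z$, are bounded away from zero. This gives the first claim.

For a death $i$, let ${\rm E}_i$ denote averaging over the other individuals at risk at $x_i$, with weights proportional to $\exp(\beta_0'z_j)$. Put $\bar z_i={\rm E}_iz$ and $d=\beta-\beta_0$. Then
$$\ell(\beta)-\ell(\beta_0)=d'\sum_{\delta_i=1}(z_i-\bar z_i)-\sum_{\delta_i=1}k_i(d),\qquad k_i(d)=\log{\rm E}_i\,e^{d'(z-\bar z_i)}.$$
Including $i$ in its own average changes $\bar z_i$ by $O(\sqrt p/n)$. The first sum therefore differs from Cox's score by $O(\sqrt p)$. That score is a counting process martingale with mean square $O(np)$, which gives $U_n$.

By the moment assumptions and the Paley–Zygmund inequality, there is $\eta\in(0,1]$ such that $\Pr\{|u'Z-a|\ge\eta\}\ge\eta$ for all unit $u$ and real $a$. By the VC bound, w.h.p. each of these sets contains at least $\kappa n$ survivors. Each therefore has weight at least $\kappa$ under every ${\rm E}_i$.

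Now $e^x-1-x\ge y^2/3$ when $0\le y\le1$ and $|x|\ge y$. Hence $k_i(d)\ge\kappa|d|^2$ for $|d|\le1$. Convexity and $k_i(0)=0$ then give $k_i(d)\ge\kappa|d|$ for $|d|\ge1$. $\square$

**Lemma 2.** *Let $Z$ be bounded, with a fixed distribution. Let $K$ be the convex hull of its support, and $h(\beta)=\max_{z\in K}\beta'z$. For each $\varepsilon>0$ there is $\kappa>0$ such that w.h.p.*
$$S(\beta)\ge\kappa n\exp\{h(\beta)-\varepsilon|\beta|\}\quad\text{for all }\beta.\tag{2.7}$$

**Proof.** Cover the support by finitely many open balls of radius $\varepsilon/2$ centred at support points. W.h.p. each contains at least $\kappa n$ survivors. The maximum defining $h(\beta)$ is attained at a support point. Keep only the survivors in a ball containing that point. $\square$

## 3. Large samples: when Bayes and Cox agree

In this section and the next we make two further assumptions.

**(F)** The dimension and the true model are fixed, and $Z$ is bounded and not concentrated on a hyperplane.

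**(P)** The density $\pi$ is positive, continuous and bounded, but need not be integrable. For every $\varepsilon>0$, $\log\pi(\beta)\ge-e^{\varepsilon|\beta|}$ for all large $|\beta|$.

Condition (P) covers flat, normal, Laplace and Student priors. It implies that $\pi\ge e^{-o(n)}$ on $|\beta|\le C\log n$.

*3A. The criterion.* Let $\hat\beta$ be Cox's estimator and $\Sigma$ the limiting information per observation. We say that the posterior *agrees with Cox* if it is proper w.h.p. and its total variation distance from $N(\hat\beta,\Sigma^{-1}/n)$ tends to zero in probability.

Put $\mu={\rm E}(Z\mid\delta=1)$. This point is interior to $K$, since conditioning on $\delta=1$ does not change the support of $Z$. Write
$$\mathcal I(B)=\int_BL(\beta)\pi(\beta)\,d\beta,\qquad \mathcal B=\{\beta:S(\beta)\ge1\}.$$
W.h.p. $S(\beta)\ge\kappa ne^{-C|\beta|}$ for all $\beta$, so
$$|\beta|\ge\kappa\log n\quad\text{on }\mathcal B^c.\tag{3.1}$$

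**Theorem 1.** *Assume (F) and (P). Let $0\le c_n\le1$ and $\log(1/c_n)/\log n\to g\in[0,\infty]$. Put*
$$t=\frac{1+g}{1+2g},$$
*with $t=\frac12$ for $g=\infty$, a case that includes $c_n=0$.*

*(i) If $t\mu$ is interior to $K$, the posterior agrees with Cox.*

*(ii) If $t\mu\notin K$, then $\mathcal I(\mathcal B)/\mathcal I(\mathbb R^p)\to0$ in probability. Suppose further that the posterior is proper w.h.p., as it is if $c_n>0$ or $\pi$ is normal. Then, for some $\kappa>0$, the posterior probability of $|\beta|\ge\kappa\log n$ tends to one in probability. So does the posterior mean of the survival probability*
$$\bar F(\tau\mid z)=\prod_{[0,\tau]}\{1-dA(s)\}^{\exp(\beta'z)},$$
*for every $z$ interior to $K$.*

In case (ii) the posterior thus predicts that almost nobody with such a covariate value will die, although a fixed fraction of the sample did.

For two groups coded 0 and 1, $K=[0,1]$ and (i) holds for every $g$. If the groups are coded 1 and 2, then $K=[1,2]$ and $\mu/2<1$. The noninformative limit then falls under (ii), whatever the true effect and the group proportions. Cox's likelihood is the same under both codings.

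*3B. The regular part of the posterior.* On $\mathcal B$ the choice of $c$ makes no first-order difference. Put
$$r_0(s)={\rm E}\bigl[e^{\beta_0'Z}I\{X\ge s\}\bigr],\qquad \Phi_0={\rm E}\{\beta_0'Z-\log r_0(X)\mid\delta=1\}.$$

**Lemma 3.** *Under (F) and (P), for any $c_n\in[0,1]$, the density proportional to $L\pi$ on $\mathcal B$ agrees with Cox, and*
$$D^{-1}\log\mathcal I(\mathcal B)=-\log n+\Phi_0+o_p(1).\tag{3.2}$$

**Proof.** Let $\ell_{\rm Cox}(\beta)=\sum_{\delta_i=1}\log(e_i/R_i)$. By Andersen and Gill (1982), $\hat u=\sqrt n(\hat\beta-\beta_0)$ is bounded in probability, and
$$\ell_{\rm Cox}(\beta_0+u/\sqrt n)-\ell_{\rm Cox}(\beta_0)=u'\Sigma\hat u-\tfrac12u'\Sigma u+o_p(1)\tag{3.3}$$
uniformly for bounded $u$. The matrix $\Sigma$ is positive definite under (F).

For $r=|\beta-\beta_0|\le1$ all $R_i$ are of order $n$, and the expansion of $\psi'$ gives
$$\log L(\beta)=\ell_{\rm Cox}(\beta)-J(\beta)+\sum_{\delta_i=1}\frac{\frac12-c+\frac12e_i}{R_i}+O(1/n).$$
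The sum and its gradient are bounded. The gradient of $J$ is bounded too, since $cG_c\le c+\frac14$. Thus (3.3) also holds for $\log L$. The same calculation shows that $\ell-\ell_{\rm Cox}$ is bounded for $r\le1$. Together with (2.5), this gives $\log L(\beta_0)=\ell(\beta_0)+O(\log n)$.

It remains to control the tails. For $r\le1$ the function $\log L-\ell$ has bounded oscillation, by the preceding paragraph. For $r\ge1$ and $\beta\in\mathcal B$, (2.4) gives
$$\log L(\beta)-\ell(\beta)\le\min(n,Ce^{Cr}),$$
which is $o(nr)$ uniformly in $r\ge1$. By Lemma 1, w.h.p. on all of $\mathcal B$,
$$\log L(\beta)-\log L(\beta_0)\le C+O_p(1)|u|-\kappa\min(|u|^2,\sqrt n\,|u|),$$
where $u=\sqrt n(\beta-\beta_0)$. Hence the integral of $L(\beta)/L(\beta_0)$ over $|u|>M$ is negligible for large $M$.

Since $\pi$ is bounded, and is continuous and positive at $\beta_0$, convergence in total variation follows. So does $\log\mathcal I(\mathcal B)=\ell(\beta_0)+O_p(\log n)$. Finally $R(s,\beta_0)/n\to r_0(s)$ uniformly on $[0,\tau]$, which gives (3.2). $\square$

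*3C. Proof of Theorem 1.* We compare $\mathcal I(\mathcal B^c)$ with (3.2).

For (i), put $t_n=\log(n/c)/\log(n/c^2)$, with $t_n=\frac12$ if $c=0$. Then $t_n\to t$. For $c>0$,
$$(c+S)^2\ge c^{2-1/t_n}S^{1/t_n}=n(S/n)^{1/t_n},$$
and the inequality between the outer terms also holds for $c=0$. On $\mathcal B^c$ we have $c+S\le2$, so (2.1) and (2.2) give
$$\Delta_i\le3e_i(c+S)^{-2}\le3e_i\,n^{-1}(S/n)^{-1/t_n}.$$

Choose $\varepsilon$ so that $K$ contains the ball of radius $3\varepsilon$ about $t\mu$. W.h.p. $h(\beta)\ge t_n\beta'\hat\mu+2\varepsilon|\beta|$ for all $\beta$. Lemma 2 now gives, on $\mathcal B^c$,
$$D^{-1}\log L(\beta)\le C-\log n+\beta'\hat\mu-\frac{h(\beta)-\varepsilon|\beta|}{t_n}\le C-\log n-\varepsilon|\beta|.$$
By (3.1), $\log\mathcal I(\mathcal B^c)\le-D\log n-\kappa n\log n$. This mass is negligible beside (3.2), and Lemma 3 proves (i).

For (ii), note that $g>0$, since $\mu\in K$. Choose $0<g_1<g$ so that $t_1=(1+g_1)/(1+2g_1)$ still has $t_1\mu\notin K$. Separation gives a vector $v$ with
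$$v'\mu\le h(v)<t_1v'\mu.$$
As $t_1<1$, this forces $h(v)<0$. Scale $v$ so that $h(v)=-1$.

Let $\beta$ be within distance one of $(1+g_1)v\log n$. Then $R(0,\beta)\le ne^{h(\beta)}\le Cn^{-g_1}$, and $c\le n^{-g_1}$ for large $n$. So $J$ is bounded, and $\Delta_i\ge e_i(c+R_i)^{-2}$ gives
$$D^{-1}\log L(\beta)\ge\{(1+g_1)v'\hat\mu+2g_1\}\log n-C.$$
The coefficient of $\log n$ converges to a number greater than $-1$, because $v'\mu>-1/t_1$. By (P), w.h.p.
$$\log\mathcal I(\mathbb R^p)\ge-D\log n+\kappa n\log n.$$
Together with (3.2) and (3.1), this proves the statements about $\beta$. Propriety for $c>0$ follows from (2.4) and (2.6). For normal $\pi$ it follows from (2.2), which shows that $L$ grows at most exponentially in $|\beta|$ when there is a survivor.

For the survival probability we use the rest of Hjort's (1990) posterior. Given $\beta$ and the data, $A$ has independent increments. Away from the death times its Lévy measure is $cx^{-1}(1-x)^{c+R(s,\beta)-1}dx\,dA_0(s)$. Its jump at a death time $x_i$ has density
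$$x^{-1}\{(1-x)^{c+R_i^--1}-(1-x)^{c+R_i-1}\}/\Delta_i,\qquad0<x<1.$$
With $w=e^{\beta'z}$, the conditional mean of $\bar F(\tau\mid z)$ is therefore
$$\exp\Bigl[-\int_0^\tau c\{\psi(c+R+w)-\psi(c+R)\}\,dA_0\Bigr]\prod_{\delta_i=1}\frac{\psi(c+R_i+w)-\psi(c+R_i^-+w)}{\Delta_i}.$$

The integral is at most $Cw/S$, by (2.3). Since $x^2\psi'(x)$ increases, $\psi'(x+w)\ge(1+w/x)^{-2}\psi'(x)$, so each ratio is at least $e^{-2w/S}$. The conditional mean is thus at least $\exp(-Cnw/S)$.

If $K$ contains the ball of radius $2\varepsilon$ about $z$, Lemma 2 gives $nw/S\le Ce^{-\varepsilon|\beta|}$. This tends to zero uniformly on $\mathcal B^c$, by (3.1). $\square$

## 4. An exact threshold for one covariate

Let $p=1$, and let $z_0>0$ be the smallest point in the support of $Z$. Put $\nu=\mu/z_0>1$. If $\nu>2$, Theorem 1(i) applies for every $g$. If $\nu<2$, the critical exponent is
$$\gamma=\frac{\nu-1}{2-\nu}.$$
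When $z_0$ is an atom, the transition takes place within a factor $1+o(1)$ of a specific concentration.

Put $y_0(s)=\Pr\{X\ge s,\,Z=z_0\}$ and
$$\Phi(\rho)=\nu\log\rho-2\,{\rm E}\bigl[\log\{1+\rho y_0(X)\}\mid\delta=1\bigr].$$
As a function of $\log\rho$ this is strictly concave, with limiting slopes $\nu>0$ and $\nu-2<0$. Let $\rho_*$ be its maximiser, and define
$$c_*=\exp\Bigl\{\frac{\Phi(\rho_*)-\Phi_0}{2-\nu}\Bigr\}.\tag{4.1}$$

**Theorem 2.** *Assume (F) and (P), with $p=1$, $z_0>0$, $\Pr\{Z=z_0\}>0$ and $\nu<2$. Let $c_n\to0$ with $\log(1/c_n)=O(\log n)$.*

*(i) If $\liminf c_nn^\gamma>c_*$, the posterior agrees with Cox.*

*(ii) If $\limsup c_nn^\gamma<c_*$, then for every $\varepsilon>0$ the posterior probability of*
$$\Bigl|\beta+\frac1{z_0}\log\frac n{c_n\rho_*}\Bigr|\le\varepsilon$$
*tends to one in probability.*

**Proof.** Since $Z$ is positive, (3.1) shows that $\beta\le-\kappa\log n$ on $\mathcal B^c$. There the individuals with $z_j>z_0$ contribute at most
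$$n^{-1}\sum_{z_j>z_0}n^{-\kappa(z_j-z_0)}$$
to $e^{-\beta z_0}R(s,\beta)/n$. This tends to zero in mean, by dominated convergence. Reparametrise by $\rho=ne^{\beta z_0}/c$. The Glivenko–Cantelli theorem shows that both $R_i$ and $R_i^-$ equal
$$c\rho\,y_0(x_i)\{1+o_p(1)\},$$
uniformly over deaths and over $\mathcal B^c$. In the same way $S<1$ implies $c\rho\le C$ and $R(0,\beta)\le C$, so $J$ is bounded there.

Now use $1\le x^2\psi'(x)\le1+x$ in (2.2), along with $\hat\mu-\mu=O_p(n^{-1/2})$. The uniform law for Lipschitz functions applies with $W=\log y_0(X)$. Uniformly on $\mathcal B^c$ we get
$$D^{-1}\log L=\nu\log(c/n)-2\log c+\Phi(\rho)+o_p(1)(1+|\log\rho|)+O(c+c\rho).\tag{4.2}$$

The last term is bounded, and tends to zero for bounded $\rho$. Also $\Phi(\rho)\le C-\kappa|\log\rho|$. So the last three terms together converge to $\Phi$ uniformly on compact subsets of $(0,\infty)$, and w.h.p. they are everywhere at most $C-\kappa|\log\rho|$.

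The prior is bounded above, and is at least $e^{-o(n)}$ when $\rho$ is near $\rho_*$. Since $\beta$ is affine in $\log\rho$, the posterior restricted to $\mathcal B^c$ concentrates at $\rho_*$, and
$$D^{-1}\log\mathcal I(\mathcal B^c)=\nu\log(c/n)-2\log c+\Phi(\rho_*)+o_p(1).$$
Subtracting (3.2) gives
$$D^{-1}\log\frac{\mathcal I(\mathcal B^c)}{\mathcal I(\mathcal B)}=(2-\nu)\log\frac{c_*}{c_nn^\gamma}+o_p(1).$$
Both claims follow, the first with the help of Lemma 3. $\square$

For groups coded 1 and 2, let $f$ be the fraction of deaths that come from group 2. Then $\gamma=f/(1-f)$. If $\beta_0=0$ and $V=\tau$, then in the rare-event limit $\Lambda(\tau)\to0$ formula (4.1) becomes
$$c_*=\Bigl\{\frac{(1+f)^{1+f}}{4(1-f)^{2f}}\Bigr\}^{1/(1-f)}.$$
The threshold is then $27/(32n)$ for equal groups, and about $0.25\,n^{-1/9}$ for $f=0.1$. It can therefore decrease very slowly with the sample size.

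## 5. Many covariates and a fixed prior

In fixed dimension, making all relative risks tiny costs order $\log n$ per death in the log partial likelihood. Only a vanishing $c$ can repay this. With many uncentred covariates the change can be spread thinly over the coefficients, and a fixed $c$ can be enough.

Let $y(s)=\Pr\{X\ge s\}$, and define
$$H(\rho)={\rm E}\{\log G_c(\rho y(X))\mid\delta=1\},\qquad\Gamma(c)=\sup_{\rho>0}H(\rho).\tag{5.1}$$
We have $G_c\le1$ for $c\ge\frac12$, and
$$G_c(R)=1+(\tfrac12-c)/R+O(R^{-2})$$
for large $R$. As $y(X)$ is bounded away from zero, these facts and (2.3) give
$$\Gamma(c)=0\ \text{ for }c\ge\tfrac12,\qquad0<\Gamma(c)<\infty\ \text{ for }0<c<\tfrac12.\tag{5.2}$$

**Theorem 3.** *Let $Z$ be uniform on $\{0,1\}^p$, where $p^2\log n=o(n)$, and let $\beta_0=0$. Keep $c>0$, $\Lambda$ and the censoring distribution fixed, and let $\pi$ be standard normal on $\mathbb R^p$.*

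*(i) If $\limsup2\Gamma(c)p/\log^2n<1$, and in particular if $c\ge\frac12$, then for some $M$ the posterior probability of*
$$|\beta|\le M(p\log n/n)^{1/2}$$
*tends to one in probability. All log relative risks $\beta'z$, $z\in\{0,1\}^p$, are then estimated consistently, uniformly in $z$.*

*(ii) If $\liminf2\Gamma(c)p/\log^2n>1$, then for some $M$ the posterior probability of*
$$\beta_1+\cdots+\beta_p\le-2\log n+M$$
*tends to one in probability.*

Under (ii) the hazard ratio between the profiles $(1,\ldots,1)$ and $(0,\ldots,0)$ is estimated as $O(n^{-2})$, while its true value is one. If $p$ is of order $\log^2n$, the posterior also stays a fixed Euclidean distance from $\beta_0$.

**Proof.** Lemma 1 applies. Write $\mathbf 1=(1,\ldots,1)'$ and
$$m(\beta)={\rm E}\,e^{\beta'Z}=\exp\{\tfrac12\mathbf 1'\beta+k(\beta)\},\qquad k(\beta)=\sum_j\log\cosh(\beta_j/2).$$
The variable $W_\beta=e^{\beta'Z}/m(\beta)$ has mean one and second moment at most $e^{|\beta|^2/2}$. Since $Z$ is independent of $(X,\delta)$, the mean covariates of the deaths and of the survivors are both within $O_p(\sqrt{p/n})$ of $\frac12\mathbf 1$.

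We record three estimates. First, $\log G_c(R)$ is Lipschitz in $\log R$, because $\psi'$ decreases and $x^2\psi'(x)$ increases. Also
$$\ell(0)/D=-\log n-{\rm E}\{\log y(X)\mid\delta=1\}+o_p(1).$$
Hence, uniformly for $\rho>0$ and bounded $|\beta|$,
$$\frac1D\sum_{\delta_i=1}\log\{e_i\psi'(c+\rho y(x_i))\}-\frac{\ell(0)}D=H(\rho)-k(\beta)+\log\frac{nm(\beta)}\rho+o_p(1).\tag{5.3}$$
Second, a ball of radius $1/n$ with bounded centre has prior probability at least $e^{-Cp\log n}$. Third, (2.4) and (2.6) give a constant $M_0$ such that w.h.p.
$$\log L(\beta)\le\ell(0)-n\quad\text{for }|\beta|\ge M_0.\tag{5.4}$$

*Part (ii).* Fix $\rho$ with $H(\rho)>\limsup\log^2n/(2p)$. Choose $\beta^*=-\lambda\mathbf 1$ so that $nm(\beta^*)=\rho$. Since $\log n/p\to0$, this is possible, and
$$\lambda\sim2\log n/p,\qquad k(\beta^*)\sim\log^2n/(2p).$$
In particular $|\beta^*|$ is bounded.

Conditionally on the $x_j$, Kolmogorov's maximal inequality applies to the partial sums of the variables $W_{\beta^*}$, ordered by decreasing $x_j$. It gives $R(s,\beta^*)=\rho y(s)+o_p(1)$, uniformly in $s$. Moving $\beta$ a distance $1/n$ changes each $e_j$ by a factor $1+o(1)$. So (2.2), (2.5) and (5.3) give $\log L\ge\ell(0)+\kappa n$ on the ball of radius $1/n$ about $\beta^*$. As $p\log n=o(n)$, w.h.p.
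$$\log\mathcal I(\mathbb R^p)\ge\ell(0)+\kappa n.$$

On the set $S(\beta)\ge M_1$, (2.4) and (2.6) give $\log L\le\ell(0)+n/M_1+o_p(n)$. For large $M_1$, the posterior therefore concentrates where $S(\beta)<M_1$ and $|\beta|<M_0$. On that set, Jensen's inequality over the survivors gives
$$\log M_1>\log S(\beta)\ge\log(\kappa n)+\tfrac12\mathbf 1'\beta-o_p(1).$$
This proves (ii).

*Part (i).* On $|\beta|\le1/n$, the bound $\Delta_i\ge e_i/(c+R_i)$ and (2.5) give $\log L\ge\ell(0)-C(\sqrt p+\log n)$. Thus
$$\log\mathcal I(\mathbb R^p)\ge\ell(0)-Cp\log n.$$
Put $r_n=M(p\log n/n)^{1/2}$. It suffices to show that w.h.p.
$$\log L(\beta)\le\ell(0)-\kappa nr_n^2\quad\text{for }|\beta|\ge r_n,\tag{5.5}$$
with $\kappa$ independent of $M$. The claim about log relative risks then follows from $\sqrt p\,r_n\to0$. For $c\ge\frac12$ we have $\log L\le\ell$, and (5.5) follows from Lemma 1.

Let $c<\frac12$. Choose $\Gamma_1>\Gamma(c)$ such that eventually $p\le p_1=\log^2n/(2\Gamma_1)$. Then choose $\varepsilon\in(0,1)$ with
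$$(1-\varepsilon)^2\Gamma_1>\Gamma(c)-\log(1-\varepsilon).\tag{5.6}$$
By (5.4) we may assume $|\beta|\le M_0$. W.h.p., for all such $\beta$ and all deaths $i$,
$$R_i^-\ge(1-\varepsilon)\,nm(\beta)\,y(x_i).\tag{5.7}$$
To see this, choose a constant $Q$ such that ${\rm E}\min(W_\beta,Q)\ge1-\varepsilon/2$ for all these $\beta$. Write
$$I\{X\ge s\}\min(W_\beta,Q)=\int_0^QI\{X\ge s,\,W_\beta>w\}\,dw.$$
The sets on the right have VC dimension $O(p)$, so the sample averages of the left side converge uniformly to their means. Removing individual $i$ changes an average by at most $Q/n$. This proves (5.7).

Suppose first that $nm(\beta)\le n^\varepsilon$. Then $\frac12\mathbf 1'\beta\le-(1-\varepsilon)\log n$. Convexity of $\log\cosh$ gives
$$k(\beta)\ge p\log\cosh\frac{(1-\varepsilon)\log n}p\ge p_1\log\cosh\frac{(1-\varepsilon)\log n}{p_1}\to(1-\varepsilon)^2\Gamma_1.$$
Apply (2.2), (5.7) and (5.3) with $\rho=(1-\varepsilon)nm(\beta)$. By (5.6), the result is $\log L\le\ell(0)-\kappa n$, which is stronger than (5.5).

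Suppose next that $nm(\beta)>n^\varepsilon$. Then (5.7) and (2.3) give $\log L-\ell\le Cn^{1-\varepsilon}$. If also $|\beta|\le n^{-\varepsilon/3}$, then $|\beta'z_j|\le1$ for all $j$, and (2.4) improves this to $\log L-\ell\le C$. In both ranges the bound is $o\{n\min(|\beta|^2,|\beta|)\}$, uniformly for $|\beta|\ge r_n$. Lemma 1 again gives (5.5). $\square$

## 6. Supplementing remarks

*6A. The choice of origin.* If $0\in K$, then $t\mu$ is interior to $K$ for all $t\in[\frac12,1]$. Under (F) and (P) the posterior then agrees with Cox for every sequence $c_n\in[0,1]$, by Theorem 1 applied along subsequences. In fixed dimension it is thus enough to measure the covariates from a point within their range. Theorem 3 shows that this is not enough when $p$ grows, since there the origin is a vertex of $K$.

*6B. A finite-sample check.* Let $c=0$, and suppose $\hat\mu/2$ lies outside the convex hull of the observed covariates. Choose $v$ with $2\max_jv'z_j<v'\hat\mu$. The bound $\Delta_i\ge e_i/R_i^2$ shows that $L$ grows exponentially along a tube in direction $v$. With a flat prior, the density in Hjort's Section 8F then cannot be normalised. This happens for every sample with groups coded 1 and 2 that contains a death from group 1.

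*6C. Weird bootstraps.* Hjort suggests simplifying the Cox scheme by replacing the exact hazard jumps with variables that match two moments. Any such scheme that still draws $\beta$ from (1.1) inherits the conclusions above about $\beta$, whatever it does with the jumps.

*6D. Cases not settled.* We have not treated $t\mu$ on the boundary of $K$ outside the setting of Theorem 2, or equality in the thresholds of Theorems 2 and 3. The assumption of a positive fraction of survivors is used throughout to keep the risk sets large.

## References

Andersen, P.K. and Gill, R.D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* **10**, 1100–1120.

Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Annals of Statistics* **14**, 1–26.

Hjort, N.L. (1990). Nonparametric Bayes estimators based on Beta processes in models for life history data. *Annals of Statistics* **18**, 1259–1294.

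Hjort, N.L. (1991). Bayesian and empirical Bayesian bootstrapping. University of Oslo; arXiv:2605.11677 (2026).

Kalbfleisch, J.D. (1978). Non-parametric Bayesian analysis of survival time data. *Journal of the Royal Statistical Society B* **40**, 214–221.

Kim, Y. (2006). The Bernstein–von Mises theorem for the proportional hazard model. *Annals of Statistics* **34**, 1678–1700.

Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. *Annals of Statistics* **29**, 666–686.

Kim, Y. and Lee, J. (2003a). Bayesian analysis of proportional hazard models. *Annals of Statistics* **31**, 493–511.

Kim, Y. and Lee, J. (2003b). Bayesian bootstrap for proportional hazards models. *Annals of Statistics* **31**, 1905–1922.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices* **2015**, 12991–13008.

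Ning, B.Y.-C. and Castillo, I. (2024). Bayesian multiscale analysis of the Cox model. *Bernoulli* **30**, 1525–1554.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
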